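\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\Var}{Var}

\title{The Price of Tractability in Drawdown-Constrained Kelly Gambling:\\
An Asymptotically Sharp Threshold and the Mutually Exclusive Exception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
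\maketitle

\begin{abstract}
We consider Kelly gambling with constant proportions in a finite i.i.d.\ market, under the drawdown constraint
\[
\PP(\text{wealth ever falls below $\alpha$ times its initial value})\le\beta.
\]
We ask what fraction of the optimal growth rate a tractable method can guarantee in every market. The answer has order $1-\alpha$ for all $\beta\le1/2$, and it is $(e+o(1))(1-\alpha)$ as $\alpha\to1$ and $\beta\to0$. The lower bound is achieved by an explicit convex program and, up to an additive error, by a randomized polynomial-time algorithm. The upper bound holds unconditionally for convex surrogates that depend only on the law of the return. It holds for all polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The constant $e$ comes from an overshoot inequality for random walks.

We also show that the surrogate of Busseti, Ryu, and Boyd always keeps a fraction $(1-\alpha)/(2-\alpha)$ of the optimum, and at most $1-\alpha+o(1)$ in the worst case as $\beta\to0$. Mutually exclusive outcomes escape the computational barrier. If the likelihood ratios are bounded, the true problem can be solved in polynomial time to any fixed additive accuracy in growth and risk.
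\end{abstract}

\section{Introduction}

A Kelly gambler \cite{Kelly} who fears early losses would like to maximize growth subject to a bound $\beta$ on the probability of ever falling below a fraction $\alpha$ of initial wealth. Busseti, Ryu, and Boyd \cite{BRB} posed this problem and remarked that it appears to be difficult. They replaced the constraint by a convex sufficient condition on the one-period return $R$, namely
\[
\E R^{-\lambda}\le1,\qquad \lambda=\frac{\log\beta}{\log\alpha},
\]
and supported the replacement by simulation. For mutually exclusive outcomes in the overround regime, Long \cite{Long} solved the surrogate problem by a support theorem and a scalar calibration, and stressed how much more explicit this market is than a general one. Three questions about the original problem remain. How much growth does the surrogate give up? Could another tractable method give up less? Are mutually exclusive outcomes easier for the true constraint too? We address all three.

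The main difficulty is that a bound on the probability of a drawdown says nothing directly about its depth, whereas a convex constraint must charge for depth. Repetition of the bet supplies the missing link. If gains arrive in small steps, a deep loss threatens the floor for many rounds, so it must be rare. If gains arrive in large steps, the stake can be cut at a less than proportional cost in growth. Our overshoot inequality quantifies this tradeoff. The extreme case is a bet that multiplies wealth by $e$ or by $1/e$.

Several ingredients come from earlier work. Our convex program applies the conditional value-at-risk bound \cite{RU,NS} to the infinite-horizon logarithmic drawdown; related drawdown measures appear in \cite{CUZ,GM}. What is new here is its guarantee against the true optimum. The classical overshoot bound of Lorden \cite{Lorden} uses second moments, while ours uses a ratio of two growth rates. One-period chance-constrained programs are NP-hard \cite{LAN}. For covering programs, Xie and Ahmed \cite{XA} proved an inapproximability result and gave a bicriteria algorithm; see also \cite{JX}. To our knowledge, neither a worst-case comparison with the true optimum nor a hardness theorem has been published for the problem of \cite{BRB}.

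The contributions are as follows.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=*]
\item Suppose the solution may have risk $\sigma\beta$, for a fixed $\sigma\ge1$, while the benchmark has risk $\beta$. We give a convex program that keeps a fraction $(e-o(1))\sigma(1-\alpha)$ of the optimal growth as $(\alpha,\beta)\to(1,0)$. The bound is explicit for all parameters.
\item In the same limit we prove a matching upper bound. It covers every law-based convex surrogate and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time algorithm.
\item We bound the worst case of the surrogate of \cite{BRB} from both sides. As $\beta\to0$ and then $\alpha\to1$, it falls short of the threshold by the factor $e\sigma$.
\item For mutually exclusive outcomes with bounded likelihood ratios, we give an approximation scheme for the true problem, with arbitrarily small fixed additive errors in growth and risk.
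\end{enumerate}

Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:power} treats the surrogate of \cite{BRB}. Sections~\ref{sec:overshoot} and~\ref{sec:upper} prove the two halves of the main theorem. Section~\ref{sec:race} treats mutually exclusive outcomes, and Section~\ref{sec:example} contains an example.

\section{Model and preliminary observations}
\label{sec:model}

A \emph{market} is an explicit list of $n$ outcomes with probabilities $p_i>0$, together with the nonnegative payoffs of finitely many bets in each outcome. One bet is cash, which always pays $1$. A portfolio $b$ is a probability vector on the bets, and $R_b$ is its random payoff. Outcomes are independent across rounds, and the same $b$ is used in each round.

Fix $\alpha,\beta\in(0,1)$ and $\sigma\ge1$ with $\sigma\beta<1$, and put $a:=\log(1/\alpha)$. For a return $R$ with independent copies $R_1,R_2,\dots$, let $S_t:=\sum_{j\le t}\log R_j$ and
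\[
g(R):=\E\log R,\qquad D(R):=\sup_{t\ge0}(-S_t),\qquad \psi(R):=\PP\bigl(D(R)>a\bigr).
\]
Write $D_T$ for the supremum over $t\le T$. The problem of \cite{BRB}, written with a weak inequality, has value
\begin{equation}\label{eq:primal}
G^*:=\sup\{g(R_b):\psi(R_b)\le\beta\}.
\end{equation}
Cash is feasible, so $G^*\ge0$.

\begin{definition}[Convex surrogates]
A \emph{convex surrogate} is a family $\mathcal S$ of return laws with two properties. Every law in $\mathcal S$ has $\psi\le\sigma\beta$. In every market, the set of $b$ for which the law of $R_b$ lies in $\mathcal S$ is convex and contains cash. The \emph{ratio} of $\mathcal S$ is the largest $\rho$ such that, in every market, the supremum of $g(R_b)$ over this set is at least $\rho G^*$.
\end{definition}

\begin{definition}[Approximation algorithms]
A \emph{$\rho$-approximation} is a randomized algorithm whose input is a rational market and a number $\varepsilon>0$. It runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $2/3$, it returns $b$ with
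\[
\psi(R_b)\le\sigma\beta,\qquad g(R_b)\ge\rho G^*-\varepsilon.
\]
\end{definition}

The choice $\sigma=1$ demands exact feasibility. Define
\[
\rho_-:=\frac{e\sigma(1-\beta)a}{1+21\sigma a},
\qquad
\rho_+:=\frac{(e-\beta)\,\sigma(1-\alpha)}{(1-\beta)(1-\sigma\beta)}.
\]

\begin{theorem}[Price of tractability]\label{thm:main}
For all $\alpha,\beta,\sigma$ as above:
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item The constraint
\begin{equation}\label{eq:new}
\E\bigl(D(R)-\rho_-a\bigr)^+\le\sigma\beta a(1-\rho_-)
\end{equation}
is a convex surrogate of ratio at least $\rho_-$, and a $\rho_-$-approximation exists.
\item Every convex surrogate has ratio at most $\rho_+$.
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\rho$-approximation exists for any $\rho>\rho_+$. This remains true for a sufficiently small constant $\varepsilon$, and for markets in which every bet has mean payoff at most $3$.
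\end{enumerate}
\end{theorem}

For fixed $\sigma$, both $\rho_-$ and $\rho_+$ equal $(e+o(1))\sigma(1-\alpha)$ as $(\alpha,\beta)\to(1,0)$. Whenever $\sigma\beta\le1/2$, we also have
\[
\rho_-\ge\tfrac1{17}\min\{1,\sigma(1-\alpha)\},\qquad \rho_+\le9\sigma(1-\alpha).
\]
No ratio exceeds $1$, so the order of the threshold is determined throughout this range.

Two elementary facts will be used repeatedly. For $0<f\le1$, the \emph{dilution} of $R$ is
\[
R^{[f]}:=1-f+fR.
\]
It is the return obtained by moving a share $1-f$ of the portfolio into cash.

\begin{lemma}[Dilution and finite horizons]\label{lem:basic}
We have $g(R^{[f]})\ge fg(R)$ and, pathwise, $D(R^{[f]})\le fD(R)$. If $g(R)>0$, then
\begin{equation}\label{eq:horizon}
\psi(R)\le\PP\bigl(D_T(R)>a\bigr)+\frac{\Var(\log R)}{g(R)^2\,T}.
\end{equation}
\end{lemma}

\begin{proof}
Concavity gives $\log R^{[f]}\ge f\log R$, which proves the first two claims. The sequence $S_t/t-g(R)$ is a reversed martingale. By Doob's maximal inequality, the last term in \eqref{eq:horizon} bounds the probability that $S_t<0$ for some $t\ge T$.
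\end{proof}

\section{The power surrogate}
\label{sec:power}

By \cite[Section~4]{BRB}, $\E R^{-\lambda}\le1$ implies $\psi(R)\le\alpha^\lambda$. With $\lambda=\log(\sigma\beta)/\log\alpha$ this is a convex surrogate, which we call the \emph{power surrogate}. The classical Lundberg martingale also gives a converse.

\begin{proposition}[Worst case of the power surrogate]\label{prop:power}
If $g(X)>0$ and $\psi(X)\le\beta$, then $X^{[f]}$ satisfies the power surrogate for $f=(1-\alpha)/(2-\alpha)$. Its ratio is therefore at least $(1-\alpha)/(2-\alpha)$. For fixed $\alpha$ and $\sigma$, its ratio is at most $1-\alpha+o(1)$ as $\beta\to0$.
\end{proposition}

\begin{proof}
By Jensen's inequality, it suffices to prove the first claim for $\sigma=1$. Put $Z:=X^{[f]}$ and $c:=1-f=1/(2-\alpha)$. Then $\alpha^c\le1-c(1-\alpha)=c$, so $c\alpha^f\ge\alpha$.

Suppose that $\E Z^{-\lambda}>1$. Since $g(Z)>0$, some $\theta\in(0,\lambda)$ has $\E Z^{-\theta}=1$. Stop the martingale $(Z_1\cdots Z_t)^{-\theta}$ when $Z_1\cdots Z_t$ first falls below $\alpha^f$. By Lemma~\ref{lem:basic}, this happens with probability at most $\beta$. If it never happens, the martingale tends to zero. Since $Z\ge c$, the stopped martingale is bounded by $\alpha^{-\theta}$. Hence $1\le\alpha^{-\theta}\beta=\alpha^{\lambda-\theta}<1$, a contradiction. The lower bound on the ratio follows from $g(Z)\ge fg(X)$.

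For the upper bound, let $\beta<1/2$, $h:=\log(1/\beta)$ and $\kappa:=\beta/(2h)$. Consider cash and one bet, which pays $0$ with probability $\kappa\delta$ and $1+\delta$ otherwise. With stake $1-\beta$, log wealth falls by $h$ or rises by $h':=\log(1+(1-\beta)\delta)$. It can be negative only when the running frequency of losses exceeds $h'/(h+h')$. The maximal inequality for sample means gives
\[
\psi\le\kappa\delta\,\frac{h+h'}{h'}\longrightarrow\frac{\beta}{2(1-\beta)}<\beta\qquad(\delta\to0).
\]
Thus $\liminf_{\delta\to0}G^*/\delta\ge1-3\beta/2$.

A stake $x$ has growth at most $x\delta$. If it satisfies the power surrogate, then $(1+x\delta)^{-\lambda}\ge1-\lambda\delta$ gives $(1-x)^{-\lambda}\le1+\lambda/\kappa$. As $\beta\to0$ we have $\lambda^{-1}\log(1+\lambda/\kappa)\to a$, so $x\le1-\alpha+o(1)$.
\end{proof}

\section{An overshoot inequality and the excess-drawdown surrogate}
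\label{sec:overshoot}

Fix $0<f\le1/2$ and set
\[
\varphi(y):=\frac1f\log(1-f+fe^y),\qquad C:=\frac{1+3f}{e}.
\]
The function $\varphi$ is convex, with $\varphi(0)=0$ and $\varphi'(0)=1$. Hence $\varphi(y)-y$ is nonnegative everywhere and nondecreasing on $[0,\infty)$. We begin with a deterministic inequality.

\begin{lemma}[Pathwise inequality]\label{lem:path}
Let $\ell_j\ge0$ and $s_j\ge\varphi(\ell_j)$ for $1\le j\le k$, and put $\Lambda:=\sum_j\ell_j$. Then
\[
\sum_{j=1}^k\Bigl(1-e^{-\Lambda}-\sum_{i<j}s_i\Bigr)^+\ell_j\le C\sum_{j=1}^ks_j.
\]
\end{lemma}

\begin{proof}
We first show that, for $0<\ell\le A$,
\begin{equation}\label{eq:pointwise}
1-e^{-A}-\frac{A-\ell}{2}\le\min\Bigl\{1,\frac{e^\ell-1}{e\ell}\Bigr\}\le C\,\frac{\varphi(\ell)}{\ell}.
\end{equation}
The left side is clearly at most $1$. The map $A\mapsto1-e^{-A}-A/2$ increases up to $\log2$ and then decreases. If $\ell\ge\log2$, the left side is therefore at most $1-e^{-\ell}$, and this is at most $(e^\ell-1)/(e\ell)$ because $e^\ell\ge e\ell$. The map $\ell\mapsto(e^\ell-1)/(e\ell)-\ell/2$ has derivative at most $1/e-1/2<0$ on $(0,1]$. So the case $\ell<\log2$ follows from the case $A=\ell=\log2$.

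For the second inequality, use $\log(1+z)\ge z/(1+z/2)$ for $z\ge0$. If $\ell\le\log7$, this gives $(1+3f)\varphi(\ell)\ge e^\ell-1$. If $\ell>\log7$, convexity then gives $(1+3f)\varphi(\ell)/\ell\ge6/\log7>e$. This proves \eqref{eq:pointwise}.

The positive parts in the lemma are nonzero exactly on an initial segment $j\le J$. Put $A:=\sum_{j\le J}\ell_j$. Since $s_i\ge\ell_i$, the sum is at most
\[
A(1-e^{-\Lambda})-\sum_{i<j\le J}\ell_i\ell_j
=A(e^{-A}-e^{-\Lambda})+\sum_{j\le J}\ell_j\Bigl(1-e^{-A}-\frac{A-\ell_j}2\Bigr).
\]
The first term on the right is at most $Ae^{-A}(\Lambda-A)\le C\sum_{j>J}s_j$. By \eqref{eq:pointwise}, the second is at most $C\sum_{j\le J}s_j$.
\end{proof}

\begin{theorem}[Overshoot inequality]\label{thm:overshoot}
Let $X$ be a finitely valued return with $g(X)>0$ and $\psi(X)\le\beta$. For $0<f\le1/2$,
\[
\E\bigl(D(X^{[f]})-fa\bigr)^+\le\frac{\beta}{1-\beta}\left(fa+f^2+\frac{1+3f}{e}\cdot\frac{g(X^{[f]})}{g(X)}\right).
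\]
\end{theorem}

\begin{proof}
Define
\[
S_t:=\sum_{j\le t}\log X_j,\qquad
\widetilde S_t:=\sum_{j\le t}\varphi(\log X_j),\qquad
K:=C\,\frac{g(X^{[f]})}{fg(X)}.
\]
Then $\widetilde S_t\ge S_t$, and $f\widetilde S_t$ is the log wealth of $X^{[f]}$.

\emph{Step 1: ascending ladder epochs.}
Let $0=T_0<T_1<\cdots$ be the times $t$ at which $S_t=\max_{j\le t}S_j$. The increments $(\ell_j,s_j)$ of $(S,\widetilde S)$ between these times are i.i.d. The drift is positive, so $\E T_1<\infty$, and Wald's identity gives $C\,\E s_1=K\,\E\ell_1$. The last step $y$ of $S$ in the $j$th interval satisfies $y\ge\ell_j\ge0$. Hence
\[
s_j-\ell_j\ge\varphi(y)-y\ge\varphi(\ell_j)-\ell_j,
\]
so Lemma~\ref{lem:path} applies to these increments.

Fix $x\in(0,1)$ and let $\tau:=\min\{j:xe^{S_{T_j}}\ge1\}$, which has finite mean. For $j\ge\tau$ we have $\widetilde S_{T_j}\ge\log(1/x)\ge1-x$. Also $1-x\le1-e^{-S_{T_\tau}}$. Independence, Lemma~\ref{lem:path} and Wald's identity now give
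\[
\E\ell_1\sum_{j\ge0}\E(1-x-\widetilde S_{T_j})^+
=\E\sum_{j=1}^{\tau}(1-x-\widetilde S_{T_{j-1}})^+\ell_j
\le C\,\E s_1\,\E\tau.
\]
That is,
\begin{equation}\label{eq:ladder}
\sum_{j\ge0}\E(1-x-\widetilde S_{T_j})^+\le K\sum_{j\ge0}\PP\bigl(xe^{S_{T_j}}<1\bigr).
\end{equation}

\emph{Step 2: time reversal.}
Let $\nu_0:=\inf\{t:S_t<0\}$. Reversing the first $t$ steps preserves $(S_t,\widetilde S_t)$ and turns the event $\{t\in\{T_0,T_1,\dots\}\}$ into $\{t<\nu_0\}$. This is the usual duality of \cite[Chapter~XII]{Feller}. Thus \eqref{eq:ladder} is the case $l=l'=0$ of
\begin{equation}\label{eq:stretch}
\E\sum_{t<\nu_0}(1-x-l'-\widetilde S_t)^+\le K\,\E\sum_{t<\nu_0}\one\{xe^{l+S_t}<1\}.
\end{equation}
In fact \eqref{eq:stretch} holds for all $x>0$ and $l'\ge l\ge0$. If $xe^l\ge1$, then $l'\ge\log(1/x)\ge1-x$ and the left side vanishes. If $xe^l<1$, then $xe^l-x\le1-e^{-l}\le l'$, and we apply the known case with $xe^l$ in place of $x$.

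\emph{Step 3: the first drawdown.}
Let $\nu:=\inf\{t:S_t<-a\}$, so that $\PP(\nu<\infty)\le\beta$. Split the times $t<\nu$ into stretches, beginning a new stretch whenever $S$ reaches a strict new minimum. Each stretch begins at a stopping time $t_0$. Apply \eqref{eq:stretch} conditionally, with $l=a+S_{t_0}$ and $l'=a+\widetilde S_{t_0}$, and sum over the stretches:
\[
\E\sum_{t<\nu}(1-x-a-\widetilde S_t)^+\le K\,\E\sum_{t<\nu}\one\{xe^{a+S_t}<1\}.
\]
Now integrate $x$ against the law of $X$. By independence, this replaces $x$ by $X_{t+1}$ in each term. The sum on the right becomes $\one\{\nu<\infty\}$. Keeping only $t=\nu-1$ on the left, we obtain
\begin{equation}\label{eq:first}
\E\bigl[(1-X_\nu-a-\widetilde S_{\nu-1})^+;\ \nu<\infty\bigr]\le K\beta.
\end{equation}

\emph{Step 4: later losses.}
Let $M:=\sup_t(-\widetilde S_t)=D(X^{[f]})/f$. It has finite mean, because the steps are bounded and the drift is positive. Before $\nu$ we have $\widetilde S_t\ge-a$. At time $\nu$ we have $X_\nu<1$, and the inequality $-\log(1-z)\le z+z^2$ on $[0,1/2]$ gives $-\varphi(\log X_\nu)\le1-X_\nu+f$. Therefore
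\[
(M-a)^+\le\one\{\nu<\infty\}\bigl(f+(1-X_\nu-a-\widetilde S_{\nu-1})^++M'\bigr),
\]
where $M':=\sup_{t\ge\nu}(\widetilde S_\nu-\widetilde S_t)$ has the law of $M$ given $\nu<\infty$. By \eqref{eq:first},
\[
\E(M-a)^+\le\beta\bigl(f+K+a+\E(M-a)^+\bigr).
\]
Rearrange and multiply by $f$.
\end{proof}

\begin{corollary}[Dilution into the surrogate]\label{cor:dilute}
Write $\rho:=\rho_-$ and $B:=\sigma\beta a(1-\rho)$. There is $\zeta>0$, depending only on $\alpha,\beta,\sigma$, with the following property. For every $X$ as in Theorem~\ref{thm:overshoot}, some $f\in(0,1/2]$ satisfies
\[
g(X^{[f]})=\rho\,g(X),\qquad \E\bigl(D(X^{[f]})-\rho a\bigr)^+\le B-4\zeta.
\]
\end{corollary}

\begin{proof}
Note that $\rho<e/21<1/2$. By continuity and Lemma~\ref{lem:basic}, some $f\in(0,\rho]$ gives the required growth. Theorem~\ref{thm:overshoot} bounds the expectation by
\[
\frac{\beta\rho}{e(1-\beta)}\bigl(1+ea+(e+3)\rho\bigr),
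\]
which does not depend on $X$. This is strictly less than $B$ provided that
\[
\rho\bigl(1+ea+e\sigma a+(e+3)\rho\bigr)<e\sigma(1-\beta)a=\rho(1+21\sigma a).
\]
The last inequality follows from $\rho\le e\sigma a$ and $e(e+5)<21$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Along each outcome sequence, $D(R_b)$ is a supremum of convex functions of $b$. Hence \eqref{eq:new} is a convex constraint. Cash satisfies it, and by Markov's inequality it implies $\psi\le\sigma\beta$. Corollary~\ref{cor:dilute} gives the ratio.

For the algorithm, keep $\rho,B,\zeta$ as in the corollary. Let $\bar r$ be the largest payoff, and let $\mathcal B$ be the set of portfolios with at least half their weight in cash. On $\mathcal B$ we have $\log R_b\in[-\log2,\log\bar r]$. If $b\in\mathcal B$ and $g(R_b)\ge\varepsilon/2$, Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
\E(D-D_T)\le\sum_{t>T}\E(-S_t)^+\le\sum_{t>T}t\exp\Bigl(-\frac{t\varepsilon^2}{2\log^2(2\bar r)}\Bigr)\le\zeta
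\end{equation}
for some $T$ polynomial in the input size and $1/\varepsilon$.

Sample independent outcome sequences of length $T$, and let $F(b)$ be the sample mean of $(D_T(R_b)-\rho a)^+$. On $\mathcal B$, each summand is convex, lies in $[0,T]$, and is $2T\bar r$-Lipschitz in the $\ell^1$ norm. A net of mesh $\zeta/(8T\bar r)$ can be chosen with polynomial log-cardinality. By Hoeffding's inequality and a union bound, polynomially many samples ensure $\sup_{\mathcal B}|F-\E F|\le\zeta$ with probability at least $2/3$. Assume this event.

The convex set $\{b\in\mathcal B:F(b)\le B-2\zeta\}$ contains every point of $\mathcal B$ within distance $\zeta/(T\bar r)$ of cash. The ellipsoid method \cite{GLS} therefore finds, in polynomial time, a member whose growth is within $\varepsilon/8$ of the maximum. Estimate that growth to within $\varepsilon/8$. Return the portfolio if the estimate is at least $3\varepsilon/4$, and return cash otherwise.

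By \eqref{eq:tail}, the output satisfies \eqref{eq:new}. Its growth is nonnegative, which suffices if $\rho G^*\le\varepsilon$. If $\rho G^*>\varepsilon$, Corollary~\ref{cor:dilute} shows that the maximum is at least $\rho G^*$. The computed portfolio is then returned, with growth at least $\rho G^*-\varepsilon/8$.
\end{proof}

\section{Upper bounds: convex surrogates and general algorithms}
\label{sec:upper}

Both upper bounds use a safe return $X$ and a conditional expectation $Y$ of it. Averaging makes the losses slightly too frequent, so $Y$ is safe only at a small stake.

\begin{lemma}[Extremal pair]\label{lem:pair}
Let $\rho>\rho_+$. There are constants $\eta,g_0,g_1>0$ with $g_0<\rho g_1$, and a finitely valued pair $(X,Y)$ in $(0,3]^2$ with rational values and probabilities and $\E[X\mid Y]=Y$. They have the following properties for every finitely valued $R\ge0$ and every coupling.
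\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item If $\E(R-X)^2\le\eta^2$, then some dilution of $R$ has $\psi\le\beta$ and growth at least $g_1$.
\item If $\PP(R>Y+\eta)\le\eta$ and $\psi(R^{[f]})\le\sigma\beta$, then $f(\E X-1)\le g_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take rationals $H\in(1,3]$, $\beta'\in(0,\beta)$ and $k>1$, and put $\omega:=1/(1+k\beta')$. Let $X$ take the values $H$, $1/H$, $1$ with probabilities $\omega$, $\beta'\omega$, $(k-1)\beta'\omega$. Let $Y=H$ when $X=H$, and otherwise let
\[
Y=y:=1-\frac{1-1/H}{k}.
\]
Then $\E[X\mid Y]=Y$, and
\[
g(X)=\omega(1-\beta')\log H,\qquad \E X-1=\omega(1-1/H)(H-\beta').
\]
We require $\PP(Y=y)=k\beta'\omega>\sigma\beta$. Subject to this, we can let $H\to e$, $\beta'\to\beta$ and $k\to\sigma/(1-\sigma\beta)$. Then
\[
\frac{1-\alpha}{1-y}\cdot\frac{\E X-1}{g(X)}=\frac{(1-\alpha)k(H-\beta')}{(1-\beta')\log H}\longrightarrow\rho_+.
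\]
Fix the parameters, a small $\delta>0$, and $g_0$ so that, with $g_1:=(1-2\delta)g(X)$,
\[
\frac{(1-\alpha)(\E X-1)}{1-y}<g_0<\rho g_1.
\]

For (a), the gambler's ruin formula gives $\PP(D(X)>0)=\beta'$. By Lemma~\ref{lem:basic}, $X^{[1-\delta]}$ has $\PP(D>0)\le\beta'$ and growth at least $(1-\delta)g(X)$. The logarithms of $R^{[1-\delta]}$ and $X^{[1-\delta]}$ differ by at most $|R-X|/\delta$. For small $\eta$, therefore, $R^{[1-\delta]}$ has growth at least $g_1$, and the variance of its logarithm is at most a constant $v_0$. Markov's inequality and \eqref{eq:horizon} give
\[
\psi(R^{[1-\delta]})\le\beta'+\frac{T\eta}{\delta a}+\frac{v_0}{g_1^2T}.
\]
This is at most $\beta$ if we choose $T$ large and then $\eta$ small.

For (b), small $\eta$ ensures $\PP(R\le y+\eta)>\sigma\beta$. Safety in the first round then forces $1-f+f(y+\eta)\ge\alpha$. Hence $f\le(1-\alpha)/(1-y-\eta)$, which gives the claim for small $\eta$.
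\end{proof}

The next proof uses the familiar fact that convex law-invariant constraints tolerate conditional averaging; see \cite[Chapter~4]{FS}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $\rho>\rho_+$ and take the pair of Lemma~\ref{lem:pair}. The market consisting of cash and $X$ has $G^*\ge g_1$. Suppose that a convex surrogate admits $X^{[f]}$.

Form a second market from cash and many copies of $X$ that are conditionally independent given $Y$. Let $R$ be the average of the copies. By convexity, the surrogate admits $R^{[f]}$. With enough copies, $\PP(R>Y+\eta)\le\eta$. Lemma~\ref{lem:pair}(b) gives
\[
g(X^{[f]})\le f(\E X-1)\le g_0<\rho g_1.
\]
So the ratio of the surrogate is less than $\rho$.
\end{proof}

To reach arbitrary algorithms, we use the hardness of Label Cover \cite{ALMSS,Raz}, in the regular form of \cite{Feige}. It states the following. For every $\delta>0$ there are finite sets $\Sigma,\Gamma$ and a polynomial-time map from 3SAT formulas to biregular bipartite graphs on $U\cup V$, with a function $\pi_{uv}:\Sigma\to\Gamma$ on each edge. Labelings $s:U\to\Sigma$ and $z:V\to\Gamma$ \emph{satisfy} the edge $uv$ if $\pi_{uv}(s(u))=z(v)$. For a satisfiable formula, some labelings satisfy every edge. For an unsatisfiable formula, no labelings satisfy more than a fraction $\delta$ of the edges.

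Attaching independent random coordinates to labels is a standard device \cite{Feige,FGRW}. Hiding one question among irrelevant ones is in the spirit of \cite{FK}. We add a truncated St.~Petersburg multiplier, which makes concentrated portfolios ineffective.

\begin{lemma}[Encoding a formula in a market]\label{lem:reduction}
Fix $X,Y,\eta$ from Lemma~\ref{lem:pair}. From a 3SAT formula one can construct in polynomial time a market carrying a copy of $Y$, in which every bet other than cash has mean $\E X$, such that:
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item if the formula is satisfiable, some portfolio without cash has a return $R$ with $\E(R-X')^2\le\eta^2$, where $X'$ has the law of $X$;
\item otherwise, the return $R$ of every portfolio without cash satisfies $\PP(R>Y+\eta)\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integers $J,d,N$ and the number $\delta$ are constants chosen at the end. Let $\xi=2^j$ with probability $2^{-j}/J$ for $1\le j\le J$, and let $\xi=0$ otherwise. For all $t>0$,
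\begin{equation}\label{eq:xi}
\E\xi=1,\qquad\PP(\xi>t)\le\frac2{Jt},\qquad\E[\xi^2;\xi\le t]\le\frac{2t}J.
\end{equation}
Take the Label Cover instance with parameter $\delta$. An outcome has three independent parts.
\begin{enumerate}[label=\textnormal{(\arabic*)},leftmargin=*]
\item The variable $Y$ and variables $(X_z)_{z\in\Gamma}$, which given $Y$ are independent with the conditional law of $X$.
\item A uniform pair $(i,v)\in\{1,\dots,N\}\times V$ and tuples $\bu^1,\dots,\bu^d\in U^N$. Given $(i,v)$, all their coordinates are independent. Coordinate $i$ of each tuple is a uniform neighbor of $v$, and the other coordinates are uniform on $U$.
\item Independent copies $\xi_1,\dots,\xi_d$ of $\xi$.
\end{enumerate}
By biregularity, each $\bu^j$ is uniform on $U^N$, even given $i$. For each $(\bu,\bs)\in U^N\times\Sigma^N$ there is a bet paying
\[
\frac{|U|^N}{d}\sum_{j:\ \bu^j=\bu}\xi_j\,X_{\pi_{u_iv}(s_i)}.
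\]
Its mean is $\E X$, and the market has polynomial size.

Suppose that $s$ and $z$ satisfy every edge. Invest equally in the bets $(\bu,(s(u_1),\dots,s(u_N)))$. The return is $R=X_{z(v)}\,d^{-1}\sum_j\xi_j$, so
\begin{equation}\label{eq:yes}
\E(R-X_{z(v)})^2\le9\cdot2^{J+1}/d.
\end{equation}

Now suppose that the formula is unsatisfiable, and fix a portfolio $b$ without cash. Put $w(\bu,\bs):=|U|^Nb_{\bu,\bs}$ and $w(\bu):=\sum_{\bs}w(\bu,\bs)$. Then $w(\bu)$ has mean $1$ for uniform $\bu$. The return $R$ is a sum of $d$ nonnegative terms, and the $j$th is at most $3\xi_jw(\bu^j)/d$. Obtain $R'$ by deleting the terms with $\xi_jw(\bu^j)>d$. The terms are independent given the $\sigma$-field $\mathcal F$ generated by $Y,(X_z),i,v$. Hence \eqref{eq:xi} gives
\[
\PP(R\ne R')\le2/J,\qquad\E\Var(R'\mid\mathcal F)\le18/J.
\]

Set $\widetilde w(\bu,\bs):=w(\bu,\bs)\,\E[\xi;\xi w(\bu)\le d]$. Its sum $\widetilde w(\bu)$ over $\bs$ is at most $\min\{d,w(\bu)\}$. Writing $\bu$ for $\bu^1$, we have
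\[
\E[R'\mid\mathcal F]=\sum_z\mu_zX_z,\qquad
\mu_z:=\E\Bigl[\sum_{\bs:\ \pi_{u_iv}(s_i)=z}\widetilde w(\bu,\bs)\Bigm|i,v\Bigr].
\]
The total $\mu:=\sum_z\mu_z=\E[\widetilde w(\bu)\mid i,v]$ satisfies $\mu\le d$ and $\E\mu\le1$. For uniform $\bu$, the centered projections of $\widetilde w$ on the $N$ coordinates are orthogonal. Together with Jensen's inequality, this gives
\[
\Var\mu\le\frac1N\sum_{l=1}^N\Var\bigl(\E[\widetilde w\mid u_l]\bigr)\le\frac{\Var\widetilde w}N\le\frac dN.
\]

Next fix $i$ and label each $v$ by a maximizer of $\mu_z$. Give each $u\in U$ a random label that equals $s$ with probability at least
\[
\frac1d\,\E\Bigl[\sum_{\bs:\ s_i=s}\widetilde w(\bu,\bs)\Bigm|u_i=u\Bigr].
\]
These numbers sum over $s$ to at most $1$. The expected fraction of satisfied edges is at least $d^{-1}\E[\max_z\mu_z\mid i]$, and it is at most $\delta$. Consequently $\E\sum_z\mu_z^2\le d\,\E\max_z\mu_z\le d^2\delta$.

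The three terms on the right of
\[
R'-(\E\mu)Y=\bigl(R'-\E[R'\mid\mathcal F]\bigr)+\sum_z\mu_z(X_z-Y)+(\mu-\E\mu)Y
\]
are orthogonal, and the variables $X_z-Y$ are uncorrelated. Since $\E\mu\le1$, Chebyshev's inequality yields
\begin{equation}\label{eq:no}
\PP(R>Y+\eta)\le\frac2J+\frac1{\eta^2}\Bigl(\frac{18}J+9d^2\delta+\frac{9d}N\Bigr).
\end{equation}
Choose $J$, then $d$, and then $N$ and $\delta$, so that the right sides of \eqref{eq:yes} and \eqref{eq:no} are at most $\eta^2$ and $\eta$ respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Run a $\rho$-approximation on the market of Lemma~\ref{lem:reduction}, with a constant $\varepsilon<\rho g_1-g_0$. If the formula is satisfiable, then $G^*\ge g_1$. A successful run therefore has growth at least $\rho g_1-\varepsilon>g_0$.

Suppose the formula is unsatisfiable. Every portfolio other than cash has a return $R^{[f]}$, where $\E R=\E X$ and $\PP(R>Y+\eta)\le\eta$. By Lemma~\ref{lem:pair}(b), a successful run has growth at most $f(\E X-1)\le g_0$. Estimating the growth of the output to constant accuracy thus decides 3SAT with probability at least $2/3$.
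\end{proof}

\section{Mutually exclusive outcomes}
\label{sec:race}

We now take the market of \cite{Long}. Claim $i$ has price $q_i>0$ and pays $1$ in outcome $i$ alone, so cash $c$ and stakes $x_i$ produce wealth $W_i=c+x_i/q_i$. The likelihood ratio $L_i=p_i/q_i$ is the mean payoff of a unit stake on claim $i$. We make no assumption on $\sum_iq_i$.

Once cash is fixed, the cost of a wealth profile is a sum over outcomes. This lets us search over return laws directly, by a rounding and dynamic programming method of the type used in \cite{LY}.

\begin{theorem}[Approximation scheme]\label{thm:race}
Fix rational $\alpha,\beta\in(0,1)$, $\varepsilon>0$ and $\bar L\ge1$. For rational mutually exclusive markets with $\max_iL_i\le\bar L$, a deterministic polynomial-time algorithm finds a portfolio with
\[
\psi\le\beta+\varepsilon,\qquad g\ge G^*-\varepsilon.
\]
The degree of the polynomial depends on the fixed parameters.
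\end{theorem}

\begin{proof}
Call a positive profile $W$ \emph{affordable} if
\[
c+\sum_iq_i(W_i-c)^+\le1
\]
for some $c\ge0$. Equivalently, some portfolio pays at least $W_i$ in each outcome $i$. That portfolio has no less growth and no more risk than $W$. By piecewise linearity, $c$ can be taken in $\{0,W_1,\dots,W_n\}$. Every affordable profile has $\E W\le\bar L$, and hence $g(W)\le\log\bar L$.

Choose a rational $\delta\in(0,1)$ with $\delta\log\bar L\le\varepsilon/4$. Since $\log^2x\le x$ for $x\ge1$, affordable profiles $W\ge\delta$ have $\Var(\log W)\le v_0:=\log^2\delta+\bar L$. Fix an integer $T\ge32v_0/\varepsilon^3$. For a small rational $\eta>0$, let
\[
\mathcal G:=\{\delta,\ \delta(1+\eta),\ \delta(1+\eta)^2,\dots,\bar w\},
\]
where $\bar w$ is the first term that is at least $\bar L/\eta$. The quantity $\eta':=2\eta+\eta\log(\bar w/\delta)$ tends to zero with $\eta$. Fix $\eta$ so that $\eta'\le\varepsilon/8$ and $T\eta'/(\delta a)\le\varepsilon/2$.

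The \emph{signature} of $W\in\mathcal G^n$ is the vector of integers
\[
m_w:=\sum_{i:\ W_i=w}\lfloor np_i/\eta\rfloor,\qquad w\in\mathcal G.
\]
There are at most $(1+n/\eta)^{|\mathcal G|}$ signatures. For each $c\in\{0\}\cup\mathcal G$ and each attainable signature, dynamic programming over $i=1,\dots,n$ finds a cheapest profile. Estimate its growth to within $\varepsilon/8$. Retain it if it is affordable, its estimated growth is at least $3\varepsilon/8$, and $\PP(D_T>a)\le\beta+\varepsilon/2$. The last probability is computed exactly by summing over the $|\mathcal G|^T$ paths. Return a portfolio covering a retained profile with the largest estimate, or cash if none is retained.

A retained profile has growth at least $\varepsilon/4$, so \eqref{eq:horizon} gives $\psi\le\beta+\varepsilon$. It remains to check the growth when $G^*>\varepsilon$.

Take a feasible return $X$ with $g(X)\ge G^*-\varepsilon/8$, and put $Z:=X^{[1-\delta]}$. By Lemma~\ref{lem:basic},
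\[
g(Z)\ge G^*-3\varepsilon/8,\qquad\PP\bigl(D(Z)>(1-\delta)a\bigr)\le\beta.
\]
Round $Z$ down to a profile $Z'\in\mathcal G^n$. It is affordable, say at cash level $c\in\{0\}\cup\mathcal G$. Moreover $0\le\log(Z/Z')\le\eta+\eta Z/\bar L$, so $\E\log(Z/Z')\le2\eta$.

Let $Z''$ be the computed profile for this $c$ and the signature of $Z'$. It is affordable too. The laws of $Z'$ and $Z''$ both dominate the measure $(\eta m_w/n)_{w\in\mathcal G}$, whose mass is at least $1-\eta$. They can therefore be coupled to agree with probability at least $1-\eta$. This yields a coupling with $\E|\log Z''-\log Z|\le\eta'$. Hence
\[
g(Z'')\ge G^*-\frac\varepsilon2,\qquad
\PP\bigl(D_T(Z'')>a\bigr)\le\beta+\frac{T\eta'}{\delta a}\le\beta+\frac\varepsilon2.
\]
So $Z''$ is retained, and the output has growth at least $g(Z'')-\varepsilon/4\ge G^*-\varepsilon$.
\end{proof}

Theorem~\ref{thm:main}(c) also allows bounded mean payoffs, a constant $\varepsilon$, and slack in the risk. Thus, if $\rho_+<1$ for some $\sigma>1$, Theorem~\ref{thm:race} with $\bar L\ge3$ has no counterpart for general markets unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

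\section{Numerical example}
\label{sec:example}

\begin{example}[A tight floor]
Let $\alpha=0.99$, $\beta=0.001$ and $\sigma=1$. Then
\[
\frac{1-\alpha}{2-\alpha}=0.0099\ldots,\qquad\rho_-=0.0225\ldots,\qquad\rho_+=0.0272\ldots.
\]
The constraint \eqref{eq:new} always keeps $2.25\%$ of the optimal growth, and no convex surrogate always keeps $2.73\%$.

A loss of this order already occurs with two mutually exclusive outcomes. Take
\[
(p_1,p_2)=\Bigl(\frac{1000}{1001},\frac1{1001}\Bigr),\qquad(q_1,q_2)=\Bigl(\frac13,1\Bigr).
\]
The portfolio $c=x_1=1/2$ has $(W_1,W_2)=(2,1/2)$. Its drawdown probability is $p_2/p_1=\beta$, so
\[
G^*\ge\frac{999}{1001}\log2>0.691.
\]
The power surrogate has $\lambda=687.3\ldots$ and requires $(1-x_1)^{-\lambda}\le1001$. This forces $x_1<0.01001$, so its growth is at most $\log(1+2x_1)<0.0199$. That is less than $2.9\%$ of $G^*$. Theorem~\ref{thm:race} applies to this market with $\bar L=3$.
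\end{example}

\section{Conclusion}

For $\beta\le1/2$, the best law-based convex surrogate for the drawdown constraint guarantees a share of optimal growth of order $1-\alpha$. As $\alpha\to1$ and $\beta\to0$, the share is asymptotic to $e(1-\alpha)$ and is attained by bounding the expected excess drawdown. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, giving up convexity does not improve this threshold in general markets. With mutually exclusive outcomes and bounded likelihood ratios, the loss can be removed up to any fixed additive error in growth and risk.

The constant is determined only in the stated limit. For fixed $\alpha$ and $\beta$ we locate the threshold between $\rho_-$ and $\rho_+$, and its exact value remains open.

\end{document}
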